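# A Newton–Bisection Method for Regular Solutions of a Lipschitz Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Gao's Newton method for a complementarity problem with locally Lipschitz data converges superlinearly near a solution at which the data are semismooth and all matrices in a certain set are nonsingular. We combine it with an $n$-dimensional bisection and obtain a deterministic method that uses no constants of the problem. Under Gao's hypotheses the method reduces locally to Gao's iteration. If the convex hull of the same set contains no singular matrix, semismoothness can be dropped: the method converges locally with R-factor at most $2^{-1/n}$ per evaluation, whatever the conditioning. No deterministic method guarantees a smaller factor on this class. If only the Clarke generalized Jacobian of the min-reformulation is nonsingular, the factor is at most $(n/(n+1))^{1/n}$. These rates count evaluations of the data; no polynomial bound on the arithmetic work is claimed.

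**Keywords** nonlinear complementarity problem, nonsmooth analysis, Newton methods, bisection, optimal convergence rate

**2020 Mathematics Subject Classification** 90C33, 65H10, 49J52, 65Y20

## 0 Introduction

Let $F=(f_1,\dots,f_n)^{\mathrm T}:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz and let $Z=(z_1,\dots,z_n)^{\mathrm T}:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem

$$F(x)\ge 0,\qquad Z(x)\ge 0,\qquad Z(x)^{\mathrm T}F(x)=0 \tag{0.1}$$

is equivalent to $G(x)=0$, where $G$ has the components $g_i=\min\{z_i,f_i\}$. Gao [1] proposed the iteration

$$x_{k+1}=x_k-\xi_k^{-1}G(x_k),\qquad \xi_k\in V(x_k)=V_1(x_k)\times\cdots\times V_n(x_k). \tag{0.2}$$

The set $V_i(x)$ of possible $i$-th rows is $\{\nabla z_i(x)\}$ if $z_i(x)\le f_i(x)$, and the B-differential $\partial_Bf_i(x)$ otherwise. Define $\bar V(x)$ in the same way, but with $\bar V_i(x)=\{\nabla z_i(x)\}\cup\partial_Bf_i(x)$ when $z_i(x)=f_i(x)$. Theorem 2.1 of [1] gives local superlinear convergence to a solution $x^*$ under two hypotheses: $F$ is semismooth at $x^*$, and all matrices in $\bar V(x^*)$ are nonsingular.

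This theorem belongs to the theory of semismooth Newton methods, see [2-4]. Later work replaced nonsingularity by an error bound [5-6] and treated set-valued problems [7-8]. These results retain semismoothness or a related approximation property. Without it, Newton's iteration can fail from almost every starting point, even for a strongly increasing Lipschitz function of one variable [9]. General Lipschitz minimization, applied to $\|G\|$, offers no evident remedy, since deterministic methods for that task face exponential lower bounds [10].

In one variable, the remedy is to safeguard a fast iteration by bisection [11], whose factor $1/2$ is optimal [12]. In several variables, topological conditions alone do not permit a comparable method [13]. The closest positive results known to us concern contractions. Chen, Li and Yannakakis [14] find an $\varepsilon$-fixed point of an $\ell_\infty$-contraction with a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$. Haslebacher, Lill, Schnider and Weber [15] obtain a polynomial bound for $\ell_p$-contractions through a centerpoint theorem. Both require a contraction in a known norm.

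We construct a deterministic method for (0.1) that requires no constants of the problem and has the following properties.

1. Under the hypotheses of [1], it coincides with (0.2) near $x^*$ and converges Q-superlinearly.
2. Without semismoothness, it converges locally with R-factor at most $2^{-1/n}$ per evaluation, provided that all matrices in the convex hull $\operatorname{co}\bar V(x^*)$ are nonsingular. A weaker sign condition at $x^*$ suffices.
3. If only the Clarke generalized Jacobian of $G$ at $x^*$ is nonsingular, the local factor is at most $(n/(n+1))^{1/n}$.
4. Under global versions of these regularity conditions, the same factors hold from every starting point.

We also prove that $2^{-1/n}$ is the best factor that a deterministic method can guarantee on the class in item 2. If the convex hull is omitted there, no factor below one can be guaranteed, already for $n=1$.

The idea of evaluating at a balanced point of a set of candidate solutions is taken from [14-15]. The weighting of competing hypotheses follows [16]. Our contribution to the upper bounds is to replace the norm by an arbitrary odd map of the sphere, and to balance many such maps at once by the Borsuk–Ulam theorem. This removes both the contraction property and the need to know the geometry of the problem.

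## 1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S$ for the unit sphere, $B(a,r)$ for a closed ball, and $e_1,\dots,e_n$ for the coordinate vectors. Throughout, $x^*$ is a solution of (0.1). An *evaluation* at $y$ returns $F(y)$, $Z(y)$ and one element of $V(y)$. If $x_k$ is the iterate after $k$ evaluations, the *R-factor* is $\limsup_k\|x_k-x^*\|^{1/k}$.

For a locally Lipschitz map $H$, the set $\partial_BH(x)$ consists of the limits of Jacobians at points of differentiability tending to $x$. The Clarke generalized Jacobian is $\partial H(x)=\operatorname{co}\partial_BH(x)$. It is locally bounded and upper semicontinuous. By [17, Sections 2.3 and 2.6],

$$G(y)-G(x)\in\Big(\operatorname{co}\bigcup_{w\in[x,y]}\partial G(w)\Big)(y-x),\qquad \partial G(x)\subset\operatorname{co}\bar V(x). \tag{1.1}$$

Semismoothness of $F$ at $x^*$ is used only through its standard consequence (see [3-4])

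$$f_i(x)-f_i(x^*)-\langle v,x-x^*\rangle=o(\|x-x^*\|)\quad\text{uniformly for }v\in\partial_Bf_i(x).$$

We use the Borsuk–Ulam theorem in the following form [18]: a continuous map $\Psi:B(0,\rho)\subset\mathbb R^n\to\mathbb R^n$ with $\Psi(-y)=-\Psi(y)$ for $\|y\|=\rho$ has a zero.

The first lemma is the estimate behind the theorem of [1].

**Lemma 1.1** Let $F$ be semismooth at $x^*$ and let all matrices in $\bar V(x^*)$ be nonsingular. Then there is $b>0$ such that, for $x$ near $x^*$ and uniformly for $\xi\in V(x)$,

$$\|\xi^{-1}\|\le b,\qquad \|x-x^*\|\le2b\|G(x)\|,\qquad x-\xi^{-1}G(x)-x^*=o(\|x-x^*\|).$$

**Proof** The map $V$ is locally bounded, and every limit of matrices $\xi_k\in V(x_k)$ with $x_k\to x^*$ lies in $\bar V(x^*)$. This gives $b$.

Let $x$ be near $x^*$. If $z_i(x)\le f_i(x)$, continuity forces $z_i(x^*)\le f_i(x^*)$. Then $z_i(x^*)=0$ and $g_i(x)=z_i(x)-z_i(x^*)$. In the other case, $g_i(x)=f_i(x)-f_i(x^*)$ for the same reason. Hence $G(x)-\xi(x-x^*)=o(\|x-x^*\|)$, and multiplication by $\xi^{-1}$ gives the remaining assertions. ∎

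We now state regularity conditions that involve no semismoothness. For $u\in\mathbb S$, let $D(u)$ be the set of all limits of

$$\frac{G(x^*+t_ku_k)}{t_k},\qquad u_k\in\mathbb S,\quad u_k\to u,\quad t_k\to0,\quad t_k\ne0 .$$

Both signs of $t_k$ are allowed. The sets $D(u)$ are nonempty, the graph of $D$ is compact, and $D(-u)=-D(u)$. The conditions are:

**(C)** For every $u\in\mathbb S$ there is $w\in\mathbb R^n$ such that $\langle w,d\rangle>0$ for all $d\in D(u)$.

**(S)** Condition (C) holds, and $w$ can always be chosen among $\pm e_1,\dots,\pm e_n$.

By (1.1) and upper semicontinuity,

$$D(u)\subset\partial G(x^*)u\subset(\operatorname{co}\bar V(x^*))u .$$

So (C) holds, by separation, if all matrices in $\partial G(x^*)$ are nonsingular. The set $(\operatorname{co}\bar V(x^*))u$ is a product of intervals. If it misses the origin, so does one of these intervals. Therefore (S) holds if all matrices in $\operatorname{co}\bar V(x^*)$ are nonsingular.

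The converses fail. For $n=1$, $Z\equiv1$ and $F(x)=x(2+\sin(3\ln|x|))$ with $F(0)=0$, we have $D(1)=[1,3]$ at $x^*=0$. Thus (S) holds, although $0\in\partial_BF(0)$ and $F$ is not directionally differentiable at $0$.

For statements on a prescribed set $\Omega$, we call $\mathcal A$ a *regular enclosure* on $\Omega$ if it is a compact convex set of nonsingular matrices and

$$G(y)\in\mathcal A(y-x^*)\qquad\text{for all }y\in\Omega .$$

It is *row-wise* if it is a product $\mathcal A_1\times\cdots\times\mathcal A_n$ of sets of rows. By (1.1), the displayed inclusion holds if $\Omega$ is convex, $x^*\in\Omega$, and $\bar V(y)\subset\mathcal A$ on $\Omega$.

A *pattern* is a continuous odd map $p:\mathbb S\to\mathbb S$, extended by $p(v)=p(v/\|v\|)$ for $v\ne0$. Given $\Omega$ and $\alpha\in(0,1/2]$, a pair $(y,v)$ is called *$\alpha$-close* if

$$y\in\Omega\setminus\{x^*\},\qquad \|v-(y-x^*)\|\le\alpha\|y-x^*\| .$$

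The next two lemmas provide a pattern that predicts something about $G(y)$ from an approximation $v$ of $y-x^*$.

**Lemma 1.2** Under (C) there are a pattern $p$, a ball $\Omega$ about $x^*$, and constants $\mu,L>0$ and $\alpha\in(0,1/2]$ such that

$$\mu\|y-x^*\|\le\|G(y)\|\le L\|y-x^*\|\qquad(y\in\Omega), \tag{1.2}$$

and every $\alpha$-close pair satisfies

$$\langle p(v),G(y)\rangle\ge2\alpha\|G(y)\|. \tag{1.3}$$

Under (S) one can also arrange that every $\alpha$-close pair satisfies

$$\langle p(v),e_i\rangle\, g_i(y)>0\quad\text{whenever }\langle p(v),e_i\rangle\ne0 . \tag{1.4}$$

**Proof** Since the graph of $D$ is compact, a vector $w$ that works for $u$ also works on a neighborhood of $u$. Take a finite open cover $(O_l)$ of $\mathbb S$ with corresponding vectors $w_l$. Take a continuous partition of unity $(\chi_l)$ with compact supports $\operatorname{supp}\chi_l\subset O_l$, and put

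$$\pi(u)=\sum_l\chi_l(u)w_l-\sum_l\chi_l(-u)w_l .$$

This map is continuous and odd. Because $D(-u)=-D(u)$, every nonzero term $\chi_l(u)w_l$ or $-\chi_l(-u)w_l$ has a positive inner product with every $d\in D(u)$. Hence $p=\pi/\|\pi\|$ is a pattern. By compactness, there is $\mu>0$ with $\langle p(u),d\rangle\ge2\mu$ on the graph of $D$.

If $\Omega$ and $\alpha$ are small enough, every $\alpha$-close pair satisfies

$$\langle p(v),G(y)\rangle\ge\mu\|y-x^*\|,\qquad \pm\langle w_l,G(y)\rangle>0\ \text{ whenever }\pm v/\|v\|\in\operatorname{supp}\chi_l .$$

Otherwise there would be violating pairs with $y_k\to x^*$ and $\alpha_k\to0$. Along a subsequence, $(y_k-x^*)/\|y_k-x^*\|$ and $v_k/\|v_k\|$ have a common limit $u$, and $G(y_k)/\|y_k-x^*\|\to d\in D(u)$. Passing to the limit contradicts the choice of $\mu$ or of some $w_l$.

The first inequality, with $v=y-x^*$, gives (1.2), where $L$ is a Lipschitz constant of $G$ on $\Omega$. It gives (1.3) once $\alpha\le\mu/(2L)$. Under (S), take each $w_l$ to be a signed coordinate vector. By the second inequality, every nonzero contribution to the $i$-th component of $\pi(v/\|v\|)$ then has the strict sign of $g_i(y)$. This proves (1.4). ∎

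**Lemma 1.3** Let $\mathcal A$ be a regular enclosure on $\Omega$, with $\mu\|u\|\le\|Au\|\le L\|u\|$ for all $A\in\mathcal A$ and $u\in\mathbb R^n$, where $\mu>0$. Put $\kappa=L/\mu$ and $\alpha=1/(8\sqrt n\,\kappa)$. Then (1.2) and (1.3) hold for a pattern determined by $\mathcal A$ and $\mu$. If $\mathcal A$ is row-wise, (1.4) holds as well.

**Proof** Inequality (1.2) is immediate. Let $\mathcal A'$ consist of all sums $A+E$, where $A\in\mathcal A$ and every row of $E$ has norm at most $\mu/(2\sqrt n)$. Such an $E$ satisfies $\|E\|\le\mu/2$.

Let $\pi(v)$ be the point of the compact convex set $\mathcal A'v$ nearest to the origin. The map $\pi$ is continuous, odd and positively homogeneous, and $\|\pi(v)\|\ge\mu\|v\|/2$. Put $p=\pi/\|\pi\|$. The projection inequality gives $\langle p(v),Av\rangle\ge\mu\|v\|/2$ for all $A\in\mathcal A$.

Let $(y,v)$ be $\alpha$-close, and write $u=y-x^*$ and $G(y)=Au$ with $A\in\mathcal A$. Then

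$$\langle p(v),G(y)\rangle\ge\tfrac\mu2(1-\alpha)\|u\|-L\alpha\|u\|\ge\tfrac\mu4\|u\|\ge2\alpha\|G(y)\| .$$

If $\mathcal A$ is row-wise, $\mathcal A'v$ is a product of intervals. If the $i$-th component of $\pi(v)$ is positive, the whole $i$-th interval is positive. Thus $\langle a,v\rangle>\mu\|v\|/(2\sqrt n)$ for all $a\in\mathcal A_i$, and

$$g_i(y)>\frac{\mu(1-\alpha)}{2\sqrt n}\|u\|-L\alpha\|u\|>0 .$$

A negative component is treated in the same way. ∎

## 2 A Newton–bisection method and its convergence analysis

We compare a prediction $e\in\mathbb S$ with an observed value $g\ne0$ by one of two *scores* $\varphi(e,g)\in[0,1]$. Each has an associated number $q$:

$$\text{sign score:}\quad \varphi(e,g)=\frac12\Big(1+\frac{\langle e,\operatorname{sgn}g\rangle}{\|e\|_1}\Big),\qquad q=\frac12;$$

$$\text{angle score:}\quad \varphi(e,g)=\min\Big\{1,\max\Big\{0,\frac{\langle e,g\rangle}{\alpha\|g\|}\Big\}\Big\},\qquad q=\frac n{n+1}.$$

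Here $\operatorname{sgn}g\in\{-1,1\}^n$ is taken componentwise, with $\operatorname{sgn}0=1$. For $e=p(v)$ and $g=G(y)$, the sign score equals one under (1.4), and the angle score equals one under (1.3).

**Procedure B (bisection).** The input consists of an evaluated point $a$, a radius $r>0$, a number $\alpha\in(0,1/2]$, a score, a number of steps $N$, and finitely many patterns $p_h$ with weights $c_h>0$, $\sum_hc_h\le1$.

Translate the coordinates so that $a=0$, and put $\rho=4r/\alpha$. For $y\in B(0,\rho)$ and a candidate solution $\zeta\in B(0,2r)$, let

$$\lambda(y)=\min\{1,\,2-2\|y\|/\rho\},\qquad v(y,\zeta)=y-\lambda(y)\zeta .$$

For fixed $y$, the vector $v(y,\zeta)$ vanishes for at most one $\zeta$, which does not affect the integrals below. Start with $w_0(h,\zeta)=c_h/\operatorname{vol}B(0,2r)$, and write

$$W_l=\sum_h\int_{B(0,2r)} w_l(h,\zeta)\,d\zeta,\qquad R_l(y,g)=\sum_h\int_{B(0,2r)} w_l(h,\zeta)\,\varphi\big(p_h(v(y,\zeta)),g\big)\,d\zeta .$$

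For $l=0,\dots,N-1$, choose $y_{l+1}\in B(0,\rho)$ such that

$$R_l(y_{l+1},g)\le qW_l\qquad\text{for all }g\ne0 . \tag{2.1}$$

Evaluate at $y_{l+1}$, and return this point if $G(y_{l+1})=0$. Otherwise put

$$w_{l+1}(h,\zeta)=w_l(h,\zeta)\,\varphi\big(p_h(v(y_{l+1},\zeta)),G(y_{l+1})\big).$$

At the end, return a point of least residual $\|G\|$ among $y_0=a,y_1,\dots,y_N$.

Condition (2.1) involves only values that have already been observed. We show that it can always be met.

**Lemma 2.1** For either score, there is a point satisfying (2.1).

**Proof** We omit the index $l$. On the sphere $\|y\|=\rho$ we have $v(y,\zeta)=y$ for all $\zeta$.

For the sign score, put

$$\Psi(y)=\sum_h\int w(h,\zeta)\,\frac{p_h(v(y,\zeta))}{\|p_h(v(y,\zeta))\|_1}\,d\zeta .$$

This map is continuous by dominated convergence, and it is odd on the boundary sphere. It therefore has a zero $y$. There $R(y,g)=\frac12(W+\langle\Psi(y),\operatorname{sgn}g\rangle)=W/2$ for every $g\neq0$.

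For the angle score, $R$ is continuous on $B(0,\rho)\times\mathbb S$, and $R(-y,-g)=R(y,g)$ when $\|y\|=\rho$. Put

$$\Psi(y)=\int_{\mathbb S}\max\{0,\,R(y,g)-qW\}\,g\,dg,$$

with surface measure, or counting measure if $n=1$. Again $\Psi$ is continuous and odd on the boundary, so it has a zero $y$.

Suppose that the relatively open set $\{g\in\mathbb S:R(y,g)>qW\}$ is nonempty. Then the origin is the barycenter of a positive measure on this set, and so lies in its convex hull. By Carathéodory's theorem, the set contains points $g^0,\dots,g^n$, not necessarily distinct, whose convex hull contains the origin.

Every $e\in\mathbb S$ has $\langle e,g^j\rangle\le0$ for some $j$, so $\sum_j\varphi(e,g^j)\le n$. Integration gives $\sum_jR(y,g^j)\le nW=(n+1)qW$, a contradiction. ∎

**Lemma 2.2** Suppose that $\|a-x^*\|\le r$, that $B(a,\rho)\subset\Omega$, and that (1.2) holds. Suppose also that, for some $h$ and $\beta\in(0,1]$, we have $\varphi(p_h(v),G(y))\ge\beta$ for all $\alpha$-close pairs. Then the point $\hat y$ returned by Procedure B satisfies

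$$\|G(\hat y)\|\le\frac{2Lr}{\alpha}\,c_h^{-1/n}\Big(\frac q\beta\Big)^{N/n}. \tag{2.2}$$

**Proof** Take $a=0$ and assume that no zero was found. Put $\delta=\min_{0\le l\le N}\|y_l-x^*\|$, so that $0<\delta\le r$. Let $\zeta\in B(x^*,\alpha\delta)$, a subset of $B(0,2r)$. We claim that each pair $(y_l,v(y_l,\zeta))$ is $\alpha$-close.

If $\|y_l\|\le\rho/2$, then $v(y_l,\zeta)-(y_l-x^*)=x^*-\zeta$, whose norm is at most $\alpha\|y_l-x^*\|$. If $\|y_l\|>\rho/2$, this difference is $\lambda(y_l)(x^*-\zeta)+(1-\lambda(y_l))x^*$. Its norm is at most

$$r\le\alpha(\rho/2-r)\le\alpha\|y_l-x^*\| .$$

This proves the claim. It follows that $w_N(h,\zeta)\ge\beta^Nw_0(h,\zeta)$ on $B(x^*,\alpha\delta)$. On the other hand, (2.1) gives $W_N\le q^N$. Hence

$$c_h\beta^N\Big(\frac{\alpha\delta}{2r}\Big)^n\le q^N .$$

Together with $\|G(\hat y)\|\le L\delta$, this is (2.2). ∎

The pattern suited to a given problem is unknown. We therefore fix a sequence $p_1,p_2,\dots$ that is dense, in the uniform norm, in the set of all patterns. By the Weierstrass theorem, one may take the normalizations of the odd polynomial maps that have rational coefficients and no zero on $\mathbb S$. The sequence depends only on $n$.

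**Algorithm NB.** Evaluate at $x_0$ and put $x=x_0$. Perform the following stage for $j=2,3,\dots$, stopping if the current point is a zero of $G$.

*Step 1.* Let $\xi\in V(x)$ be the matrix returned at $x$. If $\xi$ is nonsingular and $d=-\xi^{-1}G(x)$ satisfies $\|d\|\le\|G(x)\|^{1/2}$, evaluate at $x+d$. If moreover $\|G(x+d)\|\le\frac12\|G(x)\|$, replace $x$ by $x+d$ and repeat Step 1. In all other cases go to Step 2.

*Step 2.* Replace $x$ by the output of Procedure B with the sign score and

$$a=x,\quad r=j\|G(x)\|,\quad\alpha=1/j,\quad N=j,\quad\text{patterns }p_1,\dots,p_j,\quad c_h=2^{-h}.$$

*Step 3.* If Step 2 multiplied the residual by a factor larger than $(n/(n+1))^{j/n}$, perform Step 2 once more from the current point, now with the angle score and $N=j\lceil\sqrt j\rceil$.

Let $x_k$ be the current point after $k$ evaluations, not counting the one at $x_0$. If the algorithm stops, the sequence is continued as a constant.

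**Theorem 2.1** Let $F$ be locally Lipschitz, let $Z$ be continuously differentiable, and let $x^*$ solve (0.1). Algorithm NB has the following properties.

(i) Suppose that (S) holds, as it does when all matrices in $\operatorname{co}\bar V(x^*)$ are nonsingular. Then, for every $x_0$ sufficiently close to $x^*$,
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le2^{-1/n}.$$

(ii) Suppose that (C) holds, as it does when all matrices in $\partial G(x^*)$ are nonsingular. Then, for every $x_0$ sufficiently close to $x^*$,
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\Big(\frac n{n+1}\Big)^{1/n}.$$

(iii) If there is a regular enclosure on $\mathbb R^n$, the bound in (ii) holds for every $x_0\in\mathbb R^n$. If the enclosure is row-wise, so does the bound in (i).

(iv) Suppose that $F$ is semismooth at $x^*$ and all matrices in $\bar V(x^*)$ are nonsingular. For $x_0$ sufficiently close to $x^*$, the algorithm coincides with (0.2) and converges Q-superlinearly to $x^*$. Every other run that converges to $x^*$ either stops there or eventually coincides with (0.2), with the same rate.

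**Proof** We treat (i)–(iii) together. Take $p,\Omega,\mu,L$ and a closeness constant $\alpha_*$ from Lemma 1.2. In case (iii), take them from Lemma 1.3 with $\Omega=\mathbb R^n$.

We speak of the *sign case* when the bound in (i) is claimed and $n\ge2$, and then put $q_*=1/2$. Otherwise we put $q_*=n/(n+1)$. This covers all claims, since the two bounds agree for $n=1$. Fix $\hat q\in(q_*,1)$, with $\hat q<n/(n+1)$ in the sign case.

*Progress in one stage.* Let $m_j\ge j$ be the number of evaluations in Steps 2 and 3 of stage $j$, assuming that no zero is found. We claim that there is $j_0$, independent of $x_0$, with the following property. If $j\ge j_0$ and the balls $B(a,\rho)$ used in stage $j$ lie in $\Omega$, then Steps 2 and 3 multiply the residual by at most

$$\hat q^{\,(m_j+1)/n}. \tag{2.3}$$

For $j\ge1/\mu$, (1.2) gives $\|a-x^*\|\le j\|G(a)\|=r$. For $j\ge1/\alpha_*$, every $(1/j)$-close pair is $\alpha_*$-close. If some $p_h$ with $h\le j$ has score at least $\beta$ on these pairs, Lemma 2.2 shows that Procedure B multiplies the residual by at most

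$$2Lj^2\,2^{h/n}(q/\beta)^{N/n}. \tag{2.4}$$

In the sign case, choose $\beta<1$ with $1/(2\beta)<\hat q$. The sign score of $p$ equals one by (1.4). This score is uniformly continuous in $e\in\mathbb S$, uniformly in $g$. By density, some fixed $p_h$ has score at least $\beta$. For large $j$, the factor (2.4) with $N=j$ is at most $\hat q^{(j+1)/n}$. Step 3 is then skipped, and (2.3) holds.

In the other case, choose $h$ with $\sup\|p_h-p\|\le\alpha_*$. By (1.3), $\langle p_h(v),G(y)\rangle\ge\alpha_*\|G(y)\|$ on $\alpha_*$-close pairs. So the angle score of $p_h$ equals one for large $j$. If Step 3 is skipped, the residual has been multiplied by at most $q_*^{j/n}$, and $m_j=j$. If it is performed, (2.4) applies with $q=q_*$, $\beta=1$ and $N=j\lceil\sqrt j\rceil$, while $m_j+1=N+o(N)$. Both alternatives give (2.3) for large $j$.

*The points stay in $\Omega$.* This is trivial in case (iii). Otherwise put $\varepsilon_0=\|G(x_0)\|$ and argue by induction along the run. The residual never increases, so a current point in $\Omega$ lies within $\varepsilon_0/\mu$ of $x^*$. A Newton trial point lies within $\varepsilon_0^{1/2}$ of the current point.

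The radius used by Procedure B is $\rho=4j^2\|G(a)\|$. For $j\le j_0$ it is at most $4j_0^2\varepsilon_0$. For $j>j_0$, estimate (2.3) for stage $j-1$ gives $\rho\le4j^2\hat q^{\,j/n}\varepsilon_0$. Thus $\rho\le K\varepsilon_0$, where $K$ is independent of $j$ and $x_0$.

It suffices to take $x_0\in\Omega$ so close to $x^*$ that $\varepsilon_0/\mu+\varepsilon_0^{1/2}+K\varepsilon_0$ is less than the radius of $\Omega$. We fix this neighborhood using one value of $\hat q$. All balls of the run then lie in $\Omega$, so (2.3) applies to the run for every admissible $\hat q$.

*The rate.* An accepted Newton step uses one evaluation and multiplies the residual by at most $1/2\le\hat q^{1/n}$. Each stage has at most one rejected Newton trial, which is accounted for by the term $+1$ in (2.3).

Suppose that evaluation $k$ occurs in stage $j$. The evaluations not accounted for consist of a bounded number from the stages before $j_0$, and $O(j^{3/2})$ from the current stage. Since $k\ge\sum_{i=2}^{j-1}i$, their number is $o(k)$. Therefore

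$$\mu\|x_k-x^*\|\le\|G(x_k)\|\le\|G(x_0)\|\,\hat q^{\,(k-o(k))/n}.$$

Letting $\hat q\downarrow q_*$ proves (i)–(iii).

*Part (iv).* By Lemma 1.1, the Newton step at $x$ near $x^*$ satisfies $\|d\|\le b\|G(x)\|$, $\|x+d-x^*\|=o(\|x-x^*\|)$ and $\|G(x+d)\|=o(\|G(x)\|)$. Hence there is a ball about $x^*$ in which every Newton step is accepted and stays in the ball. Once Step 1 starts in this ball, the algorithm never leaves Step 1, and it converges Q-superlinearly. Steps 2 and 3 are finite, so this happens in every nonterminating run that converges to $x^*$. ∎

The global assertion (iii) is false for (0.2), even with affine data. For $Z(x)=x$ and $F(x)=Mx+c$ with a P-matrix $M$, the segments joining $e_i$ to the $i$-th row of $M$ form a row-wise regular enclosure. Yet the plain Newton iteration can cycle on such problems [19].

Theorem 2.1 is asymptotic, and the time at which its rate sets in depends on the position of a suitable pattern in the sequence $(p_h)$. Information about an enclosure gives explicit counts.

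**Theorem 2.2** Let $\|a-x^*\|\le r$ and $0<\varepsilon\le r$. Let $\mathcal A$ be a regular enclosure on $B(a,96\sqrt n\,\kappa r)$, with $\mu,L,\kappa$ as in Lemma 1.3. Suppose that $r,\mu,L$ are known. With suitable inputs, Procedure B returns a point within $\varepsilon$ of $x^*$ in each of the following cases:

(i) $\mathcal A$ is known and $N\ge n(n+1)\ln(16\sqrt n\,\kappa^2r/\varepsilon)$;

(ii) $\mathcal A$ is known and row-wise, and $N\ge n\log_2(16\sqrt n\,\kappa^2r/\varepsilon)$;

(iii) $\mathcal A$ is an unknown interval matrix, and $N\ge n\log_2(48\sqrt n\,\kappa^2r/\varepsilon)+2n^2\log_2(7n\kappa)$.

**Proof** In (i) and (ii), use the single pattern and the value of $\alpha$ from Lemma 1.3, with weight one. Use the angle score in (i) and the sign score in (ii). Lemma 2.2 with $\beta=1$ gives

$$\|\hat y-x^*\|\le16\sqrt n\,\kappa^2r\,q^{N/n}.$$

Both assertions follow, since $\ln(1+1/n)\ge1/(n+1)$.

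In (iii), round the endpoints of all entries of $\mathcal A$ outward to multiples of $\mu/(2n)$. Every matrix of the enlarged set is within $\mu/2$ of $\mathcal A$ in operator norm. The enlarged set is thus a row-wise regular enclosure with constants $\mu/2$ and $3L/2$.

There are at most $(7n\kappa)^{2n^2}$ interval matrices with these constants and with endpoints on this grid. Use all their patterns with equal weights summing to one, the sign score, and $\alpha=1/(24\sqrt n\,\kappa)$. One of the patterns has score one by Lemma 1.3, and (2.2) gives the assertion. ∎

## 3 Optimality of the convergence factor

A *deterministic method* chooses its evaluation points and its iterates as arbitrary functions of the starting point and the earlier answers. The iterates need not be evaluation points. We use a resisting oracle in the sense of [20], based on the following lemma.

**Lemma 3.1** Let $0<\eta<1/(2n^2)$, and let $C\subset\mathbb Z^n$ be finite with $|C|\ge2$. Suppose that every affine hyperplane not containing $C$ contains at most $\eta|C|$ of its points. Then, for every $y\in\mathbb R^n$, there is $s\in\{-1,1\}^n$ such that at least $\frac12(1-2n^2\eta)|C|$ points $\zeta\in C$ satisfy

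$$\max_is_i(\zeta_i-y_i)\ge\max_is_i(y_i-\zeta_i)+\tfrac14 . \tag{3.1}$$

**Proof** If the coordinate $\zeta_i$ is constant on $C$, choose $s_i$ with $s_i(\zeta_i-y_i)\ge0$. At least one coordinate is nonconstant. Call two nonconstant coordinates equivalent if their sum or their difference is constant on $C$.

In each equivalence class $I$, choose one coordinate and denote it by $t_I(\zeta)$. There are signs $\sigma_i$ and real numbers $b_i$ such that

$$\zeta_i-y_i=\sigma_i(t_I(\zeta)-b_i)\qquad(i\in I,\ \zeta\in C).$$

Write $[\min_{i\in I}b_i,\max_{i\in I}b_i]=[b_I-r_I,b_I+r_I]$. Then

$$m_I(\zeta):=\max_{i\in I}|\zeta_i-y_i|=|t_I(\zeta)-b_I|+r_I .$$

Discard $\zeta$ if $|t_I(\zeta)-b_I|<1/4$ for some $I$, or if $|m_I(\zeta)-m_J(\zeta)|<1/4$ for some $I\ne J$. The first condition allows at most one value of the integer $t_I(\zeta)$. For each of four choices of signs, the second allows at most one value of the integer $\pm t_I(\zeta)\pm t_J(\zeta)$. These linear functions are nonconstant on $C$. The discarded points therefore lie on at most $2n^2$ hyperplanes not containing $C$, and there are at most $2n^2\eta|C|$ of them.

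Assign each remaining point to the unique class that maximizes $m_I(\zeta)$. Let $\tau_I$ be a majority sign of $t_I(\zeta)-b_I$ among the points assigned to $I$, and put $s_i=\sigma_i\tau_I$ for $i\in I$. At least half of the remaining points have the majority sign of their class.

For such a point, with class $I$, we have $\max_{i\in I}s_i(\zeta_i-y_i)=m_I(\zeta)\ge1/4$. The quantity $s_i(y_i-\zeta_i)$ is at most $m_I(\zeta)-1/2$ for $i\in I$. It is at most $m_I(\zeta)-1/4$ in the other classes, and at most $0$ for constant coordinates. This proves (3.1). ∎

The next theorem allows a dense set of starting points, so it also rules out faster *local* convergence.

**Theorem 3.1** Let $n\ge1$ and $0<\theta<2^{-1/n}$. There is $\gamma<1$ with the following property. For every deterministic method and every countable set $X\subset\mathbb R^n$, there is a map $T:\mathbb R^n\to[1,3]^n$ satisfying

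$$\|T(x)-T(x')\|_\infty\le\gamma\|x-x'\|_\infty$$

such that, on problem (0.1) with $Z(x)=x$ and $F(x)=x-T(x)$, and for a suitable choice of the matrices returned,

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\ge\theta\qquad\text{for every }x_0\in X .$$

This problem has a unique solution $x^*$ and a row-wise regular enclosure on $\mathbb R^n$ that contains $\operatorname{co}\bar V(x^*)$.

**Proof** For any such $T$ we have $z_i>f_i$ everywhere. So $G=F$, and $x^*$ is the fixed point of $T$. The matrices whose $i$-th row is within $\gamma$ of $e_i$ in the $\ell_1$-norm, for each $i$, form the stated enclosure.

We first show how to answer any adaptively chosen sequence of points $y_1,y_2,\dots$ so that

$$\|y_k-x^*\|_\infty\ge\theta^{\,k+N}\qquad\text{for all }k, \tag{3.2}$$

where $N$ is a constant. Choose $\eta>0$ small and then $N$ large, so that the integer

$$M=\Big\lceil\frac2\eta\Big(\frac2{1-2n^2\eta}\Big)^{N/n}\Big\rceil$$

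satisfies $(8M)^{-1/N}\ge\theta$. Fix numbers $\gamma_0<\gamma_1<\cdots<\gamma<1$, with $\gamma_0=16M/(16M+1)$.

*Candidate solutions.* The evaluations are grouped into phases of length $N$. Phase $j\ge1$ starts with a cube $Q$ of side $2(8M)^{-(j-1)}$, the first being $[1,3]^n$. Divide $Q$ into $M^n$ cubes of side $\Delta=16(8M)^{-j}$, and let $C$ be the set of their centers. Up to translation and scaling, $C\subset\mathbb Z^n$.

Before answering at a point $y$, repeat the following as long as possible. If a hyperplane not containing $C$ contains more than $\eta|C|$ of its points, replace $C$ by its intersection with that hyperplane. This lowers the affine dimension of $C$, so it happens at most $n$ times in a phase. Then apply Lemma 3.1, and keep only the points satisfying the scaled form of (3.1). The lemma remains applicable, because throughout the phase

$$|C|\ge M^n\eta^n\Big(\frac{1-2n^2\eta}2\Big)^N\ge2 .$$

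After these operations for $y=y_k$, let $K_k$ be the union of the cubes $\zeta+[-\Delta/16,\Delta/16]^n$ with $\zeta\in C$. At the end of the phase, one of these cubes becomes the next $Q$. The compact sets $K_k$ decrease to a single point $x^*$.

For $\zeta\in K_k$, the two maxima in (3.1) differ by at least $\Delta/8$. Hence

$$\|y_k+\Delta s/16-\zeta\|_\infty=\|y_k-\zeta\|_\infty-\Delta/16 .$$

In particular, $\|y_k-\zeta\|_\infty\ge\Delta/16=(8M)^{-\lceil k/N\rceil}$, which gives (3.2). Let $y'$ be the coordinatewise projection of $y_k+\Delta s/16$ onto $Q$. Then

$$\|y'-\zeta\|_\infty\le\min\{\|y_k-\zeta\|_\infty-\Delta/16,\ M\Delta\}\le\gamma_0\|y_k-\zeta\|_\infty\qquad(\zeta\in K_k). \tag{3.3}$$

*Answers.* We construct increasing sets $E_k\supset\{y_1,\dots,y_k\}$, starting from $E_0=\emptyset$. Each is a finite union of closed cubes with nonempty interior. On each cube $T$ is constant, with a value in $[1,3]^n$. We maintain the inequalities

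$$\|T(x)-T(x')\|_\infty\le\gamma_k\|x-x'\|_\infty,\qquad\|T(x)-\zeta\|_\infty\le\gamma_k\|x-\zeta\|_\infty \tag{3.4}$$

for $x,x'\in E_k$ and $\zeta\in K_k$.

If $y_k\in E_{k-1}$, put $E_k=E_{k-1}$. Otherwise consider, for each coordinate $i$, the intervals

$$J_i(x)=\{t:\ |t-T_i(x)|\le\gamma_{k-1}\|y_k-x\|_\infty\},\qquad x\in E_{k-1}.$$

They intersect pairwise by (3.4), so their intersection $J_i$ is a nonempty closed interval. It is $\mathbb R$ when $k=1$. Let $T_i(y_k)$ be the point of $J_i$ nearest to $y'_i$.

Any compact interval that contains $y'_i$ and meets every $J_i(x)$ also meets $J_i$, and therefore contains $T_i(y_k)$. This applies to $[1,3]$. By (3.3), (3.4) and the triangle inequality, it also applies to

$$\{t:\ |t-\zeta_i|\le\gamma_{k-1}\|y_k-\zeta\|_\infty\},\qquad\zeta\in K_k .$$

Thus (3.4) holds on $E_{k-1}\cup\{y_k\}$ with the constant $\gamma_{k-1}$. The point $y_k$ has positive distance from $E_{k-1}\cup K_k$, and $\gamma_k>\gamma_{k-1}$. We can therefore extend $T$ as a constant to a small cube about $y_k$ so that (3.4) holds with $\gamma_k$. Adding this cube gives $E_k$.

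The answer at $y_k$ consists of $y_k-T(y_k)$, $y_k$ and the identity matrix. Finally, put $T(x^*)=x^*$. By (3.4), $T$ is $\gamma$-Lipschitz on $\{x^*\}\cup\bigcup_kE_k$. Extend each coordinate to $\mathbb R^n$ with the same constant by McShane's theorem [21], and truncate it to $[1,3]$. Each $y_k$ is a limit of points near which $T$ is constant. So $e_i\in\partial_Bf_i(y_k)$, and all the answers are valid.

*All starting points at once.* Merge the runs from the points of $X$ into one sequence of evaluations, organized in blocks. Each run is assigned infinitely many blocks. A run that stops is continued by repeating its last iterate.

Suppose that $m$ evaluations precede block $b$. In this block, advance the assigned run by $b(m+1)$ evaluations, and then evaluate at its current iterate $x_k$. Since $k\ge b(m+1)-1$, this last evaluation has position at most $(k+1)(1+1/b)$ in the merged sequence. By (3.2),

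$$\|x_k-x^*\|\ge\theta^{(k+1)(1+1/b)+N}.$$

Letting $b\to\infty$ along the blocks of each run completes the proof. ∎

We finally show that the nonsingularity hypothesis of [1], without semismoothness and without the convex hull, gives no uniform factor.

**Theorem 3.2** Let $n=1$ and $0<\theta<1$. For every deterministic method and every countable $X\subset\mathbb R$, there is a problem (0.1) with Lipschitz $F$, a unique solution $x^*$ and $\bar V(x^*)\subset\{-1,1\}$, on which the R-factor is at least $\theta$ for every $x_0\in X$, for a suitable choice of the slopes returned.

**Proof** Take $Z\equiv1$. Choose $N$ so that $\tau=1/(3(N+2))$ satisfies $\tau^{1/N}\ge\theta$, and put $h_j=\tau^{j+1}/2$. By a zigzag we mean a continuous, locally piecewise affine function with slopes $\pm1$. Start with $I_0=[0,1]$ and a zigzag $F_0:\mathbb R\to[h_0,2h_0]$.

In phase $j\ge0$, the interval $I_j$ has length $\tau^j$ and contains no earlier evaluation point, and $F_j(I_j)\subset[h_j,2h_j]$. Answer $N$ evaluations by the values and right slopes of $F_j$. Then choose a closed interval $J\subset I_j$ of length $3\tau^{j+1}=\tau^j/(N+2)$ that contains none of these points. Let $I_{j+1}$ be its middle third.

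Put $F_{j+1}=F_j$ outside $J$. On $I_{j+1}$, let $F_{j+1}$ be a zigzag with values in $[h_{j+1},2h_{j+1}]$. On each outer third of $J$, the prescribed endpoint values differ by less than the length $\tau^{j+1}$. Join them by a segment of slope $1$ followed by a segment of slope $-1$. The new values lie in $[h_{j+1},2\tau^{j+1}]$.

The functions $F_j$ converge uniformly to a $1$-Lipschitz function $F<1$. Its only zero is the common point $x^*$ of the intervals $I_j$. On $I_j\setminus I_{j+1}$ we have $F(x)\ge h_{j+1}\ge\tau^2|x-x^*|/2$, so $F$ is not differentiable at $x^*$. Near every other point it is a zigzag. Hence $\bar V(x^*)=\partial_BF(x^*)\subset\{-1,1\}$.

All answers remain valid for $F$, and the points evaluated in phase $j$ have distance at least $\tau^{j+1}$ from $x^*$. Thus (3.2) holds, and the last part of the proof of Theorem 3.1 applies. ∎

## 4 Conclusions

Algorithm NB retains the superlinear convergence of [1] under the hypotheses of that paper. When all matrices in $\operatorname{co}\bar V(x^*)$ are nonsingular, it also converges locally for merely Lipschitz data. Its R-factor bound $2^{-1/n}$ is independent of the conditioning and is the best that a deterministic method can guarantee on this class.

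Three questions remain. Under condition (C), we have only located the optimal factor between $2^{-1/n}$ and $(n/(n+1))^{1/n}$. The lower bounds do not cover randomized methods. Finally, although the points in (2.1) require no additional evaluations of $F$ or $Z$, we do not know how to compute them in time polynomial in $n$.
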